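\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\tr}{tr}

\title{Rate and Distortion of WaterKron\\ from a Single Chain of Entropy Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do the rounding errors of two-sided GPTQ become uniform at high rate?
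For Gaussian weights, they have to: any entropy missing from the errors must be carried by the integer output, and the maximum-entropy property of the Gaussian leaves no room for it there.
This gives a short proof of the theorem of Birnick and Saab on the rate and the full-Hessian distortion of \emph{WaterKron}.
One chain of textbook inequalities yields both the rate and the uniformity of the errors.
No result from lattice theory or high-resolution quantization theory is used, and the error terms are explicit.
\end{abstract}

\section{Introduction}

In \emph{post-training quantization}, a weight matrix $W\in\R^{m\times n}$ is replaced by a matrix $V$ that takes few bits to store.
The GPTQ algorithm \citep{frantar} rounds the weights one after another and passes each rounding error on to the weights that remain.
Its two-sided version \citep{kim,tseng} steers this feedback with a Kronecker product $A\otimes B$, which stands in for the full Hessian $H$ of the loss.

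\citet{waterkron} equip the two-sided algorithm with waterfilling scales and entropy coding, and call the result WaterKron.
Their main result, Theorem~4.1, determines its asymptotic rate and its distortion with respect to $H$.
It is the basis for their mismatch factor $\Phi$ and their FlipFlop Hessian.
The proof is a trace computation on top of two facts, both imported from the analysis of WaterSIC by \citet[Appendix~B]{watersic}; see also the summary of that analysis in \citet[Appendix~D]{li}.
\begin{enumerate}
\item The \textbf{uniformity of the error}.
The transformed quantization error is asymptotically uniform on a cube.
This is obtained from the flatness factor of a lattice, which controls the periodized Gaussian density.
\item The \textbf{entropy of the output}.
This is obtained separately, from the high-resolution entropy theorem of \citet{renyi} and the continuity of differential entropy under small independent perturbations.
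\end{enumerate}
Classical quantization theory also has general results of both kinds \citep[e.g.,][]{linderzeger,borodachov,kostina}.
They express that the source density is nearly constant on small quantization cells.

In this paper we prove the theorem without examining the source density on any cell, and without determining the cells.
Our contributions are:
\begin{enumerate}
\item \textbf{One argument for both facts.}
We trap the entropy of the output between two bounds that meet in the high-rate limit.
This gives the rate.
The same two bounds force the error to have nearly maximal entropy, and hence to be nearly uniform (Theorem~\ref{thm:main}).
\item \textbf{Explicit error terms.}
The argument applies at every step size, and its relative error does not depend on $H$.
For Hessians with bounded condition numbers, it also allows the step size and the dimension to approach their limits in any order (Corollary~\ref{cor:joint}).
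\end{enumerate}

The individual ingredients are known.
Our lower bound is the argument behind the Shannon lower bound \citep{shannon}.
Our upper bound is the device of adding uniform noise to an integer variable, for which see \citet{massey} and \citet[Chapter~8]{cover}.
Deducing convergence of densities from convergence to maximal entropy is familiar from the entropic central limit theorem \citep{barron}.
What we add is the observation that, for WaterKron, these bounds match and so make a separate proof of uniformity unnecessary.

Section~\ref{sec:background} fixes the setting and lists the entropy facts that we use.
Section~\ref{sec:two} extracts one identity from the algorithm, and Section~\ref{sec:main} states and proves the theorem.
The proof does not depend on the appendices.

\section{Setting and Background}
\label{sec:background}

\textit{Notation.}
Logarithms are to base $2$.
For a square matrix $T$, we write $|T|$ for the determinant and $\lVert T\rVert$ for the operator norm.
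Shannon entropy is denoted by $\Ent$ and differential entropy by $h$.
The map $\vecop$ stacks columns.
Throughout, $N:=mn$ and $Q:=[-\frac12,\frac12]^N$.

\subsection{The WaterKron Algorithm}

Let $A\in\R^{n\times n}$ and $B\in\R^{m\times m}$ be positive definite.
Factor them as $A=(L^{(A)})^TL^{(A)}$ and $B=(L^{(B)})^TL^{(B)}$, with $L^{(A)},L^{(B)}$ lower triangular and positive on the diagonal.
Let $\tilde L^{(A)},\tilde L^{(B)}$ be the inverses of $L^{(A)},L^{(B)}$, with every column divided by its diagonal entry.
Algorithm~\ref{alg} is two-sided GPTQ with the scales of \citet{waterkron}.

\begin{algorithm}[h]
\caption{WaterKron with step size $\gamma>0$}
\label{alg}
\begin{algorithmic}
\State $\alpha_j\gets\sqrt\gamma\,|A|^{1/(2n)}/L^{(A)}_{j,j}$ and $\beta_i\gets\sqrt\gamma\,|B|^{1/(2m)}/L^{(B)}_{i,i}$ for all $j,i$
\State $Y\gets W$ \Comment{working copy}
\For{$j=1,\dots,n$}
  \For{$i=1,\dots,m$}
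    \State $Z_{i,j}\gets\mathrm{round}(Y_{i,j}/(\alpha_j\beta_i))$ and $V_{i,j}\gets\alpha_j\beta_iZ_{i,j}$
    \State $Y\gets Y+(V_{i,j}-Y_{i,j})\,\tilde L^{(B)}_{:,i}\,(\tilde L^{(A)}_{:,j})^T$
  \EndFor
\EndFor
\State \textbf{Output:} $Z\in\Z^{m\times n}$
\end{algorithmic}
\end{algorithm}

\subsection{Rate and Distortion}
\label{sec:rd}

Write $w,v,z$ for the vectorizations of $W,V,Z$.
Given a Hessian $H\in\R^{N\times N}$ and a lossless code for $Z$, set
\[
D_H:=\frac1N\,\E\big[(v-w)^TH(v-w)\big],
\qquad
R:=\frac1N\,\E\big[\text{length of the codeword of }Z\big].
\]
We keep the two conventions of \citet[Appendix~C]{waterkron}.
The decoder knows the scales.
Limits are iterated: $\gamma\to0$ with the matrices held fixed, and afterwards $N\to\infty$.

\subsection{Three Facts about Entropy}

We use the following textbook facts \citep[Chapters~2, 8 and~11]{cover}.
In each of them, $x$ is a random vector in $\R^N$ with a density and a finite second moment.
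\begin{itemize}
\item[(E1)] \emph{Basic rules.}
For invertible $T$, we have $h(Tx+b)=h(x)+\log\lvert\det T\rvert$.
For discrete $z$ with finite entropy, we have $h(x\mid z)\le h(x)\le h(x\mid z)+\Ent(z)$.
\item[(E2)] \emph{The Gaussian maximizes entropy.}
We have $h(x)\le\frac N2\log\big(2\pi e\,\E\lVert x\rVert^2/N\big)$, with equality for $x\sim\cN(0,\sigma^2I)$.
\item[(E3)] \emph{Pinsker's inequality.}
If $x$ takes values in $Q$ and has density $q$, then $-h(x)$ is its KL divergence from the uniform distribution on $Q$.
Hence $h(x)\le0$ and $\int_Q|q-1|\le\sqrt{-2h(x)}$.
\end{itemize}

\section{Two Descriptions of the Quantized Matrix}
\label{sec:two}

Put $K:=A\otimes B$ and $L:=L^{(A)}\otimes L^{(B)}$, so that $K=L^TL$ and $|K|^{1/N}=|A|^{1/n}|B|^{1/m}$.
Let $M:=|K|^{1/(2N)}L^{-1}$, and let $S$ be the diagonal part of $M$.
Neither matrix depends on $\gamma$.
The matrix $M$ is lower triangular, and
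\begin{equation}
\label{eq:M}
|S|=|M|=1,\qquad MM^T=|K|^{1/N}K^{-1}.
\end{equation}
All we need to know about the algorithm is that $v$ lies on a grid and that $v-w$ lies in a parallelepiped.
This is the usual error identity for GPTQ \citep[see, e.g.,][]{quip,watersic}.

\begin{lemma}
\label{lem}
There is a vector $u=u(w)\in Q$ such that $v=\gamma Sz=w+\gamma Mu$.
\end{lemma}

\begin{proof}
Entry $(i,j)$ is coordinate $k=(j-1)m+i$, and it is rounded in step $k$.
Its scale is $\alpha_j\beta_i=\gamma M_{k,k}$, so $v=\gamma Sz$.
The rounding error $V_{i,j}-Y_{i,j}$ in this step equals $\gamma M_{k,k}u_k$ for some $|u_k|\le\frac12$.
Since $\tilde L^{(A)}_{:,j}\otimes\tilde L^{(B)}_{:,i}=M_{:,k}/M_{k,k}$, the step adds $\gamma u_kM_{:,k}$ to $\vecop(Y)$.
This sets coordinate $k$ to $v_k$ and leaves the earlier coordinates unchanged.
So $\vecop(Y)$ starts at $w$, ends at $v$, and moves by $\gamma Mu$ in total.
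\end{proof}

\section{Rate and Full-Hessian Distortion}
\label{sec:main}

By Lemma~\ref{lem}, the integers $z$ and the errors $u$ together determine $w$, so between them they must carry all of its entropy.
The cube limits how much $u$ can carry, and the second moment of $w$ limits how much $z$ can carry.
These two limits turn out to be only just sufficient, so both are nearly attained.
The values we aim for are
\[
R_0:=\frac12\log(2\pi e\sigma_W^2)-\log\gamma,
\qquad
D_0:=\frac{\gamma^2}{12}\,|A|^{1/n}|B|^{1/m}\,\frac{\tr(H(A\otimes B)^{-1})}{mn}.
\]

\begin{theorem}[{\citealp[Theorem~4.1]{waterkron}}, with error terms]
\label{thm:main}
Let $W$ have independent $\cN(0,\sigma_W^2)$ entries, and let $H,A,B$ be positive definite.
For $\gamma>0$, put $\varepsilon:=\log(1+\gamma\lVert M\rVert/\sigma_W)$.
Then Algorithm~\ref{alg} satisfies
\begin{equation}
\label{eq:explicit}
0\le\frac{\Ent(Z)}{N}-R_0\le\varepsilon,
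\qquad
\Big|\frac{D_H}{D_0}-1\Big|\le3N\sqrt{2N\varepsilon}.
\end{equation}
In particular, if the code for $Z$ has expected length $\Ent(Z)+o(mn)$, then as $\gamma\to0$ and $mn\to\infty$ we have $D_H=D_0\,(1+o(1))$, $R=R_0+o(1)$, and
\begin{equation}
\label{eq:tradeoff}
D_H=\frac{2\pi e}{12}\,\sigma_W^2\,|A|^{1/n}|B|^{1/m}\,\frac{\tr(H(A\otimes B)^{-1})}{mn}\,2^{-2R}\,(1+o(1)).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $t$ be uniform on $Q$ and independent of $w$.
For $a\in\Z^N$, the density of $z+t$ on the unit cube $a+Q$ is the constant $\Pr(z=a)$, so $h(z+t)=\Ent(z)$.
By Lemma~\ref{lem},
\[
\tilde w:=\gamma S(z+t)=w+\gamma Mu+\gamma St.
\]
We have $\lVert u\rVert,\lVert t\rVert\le\sqrt N/2$ and $\lVert S\rVert\le\lVert M\rVert$.
The triangle inequality in $L^2$ therefore gives $\E\lVert\tilde w\rVert^2\le N(\sigma_W+\gamma\lVert M\rVert)^2$.
By (E1), $|S|=1$ and (E2),
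\[
\Ent(z)=h(\tilde w)-N\log\gamma\le NR_0+N\varepsilon.
\]

\emph{Lower bound.}
Given $z$, the vector $w=\gamma Sz-\gamma Mu$ is an invertible affine image of $u$.
So $u$ has a density $q$, and $h(w\mid z)=h(u\mid z)+N\log\gamma$ because $|M|=1$.
By (E1),
\[
NR_0=h(w)-N\log\gamma\le\Ent(z)+h(u\mid z)\le\Ent(z)+h(u).
\]
Since $h(u)\le0$, the two bounds join into one chain:
\begin{equation}
\label{eq:chain}
\boxed{\;NR_0\;\le\;\Ent(z)+h(u)\;\le\;\Ent(z)\;\le\;NR_0+N\varepsilon.\;}
\end{equation}
This proves the first half of \eqref{eq:explicit}.
It also shows that $-h(u)\le N\varepsilon$, so $\int_Q|q-1|\le\sqrt{2N\varepsilon}$ by (E3).

\emph{Distortion.}
Let $G:=M^THM$.
From Lemma~\ref{lem}, from \eqref{eq:M}, and from $\int_Qss^T\,ds=I/12$, we get
\[
D_H=\frac{\gamma^2}{N}\int_Qs^TGs\;q(s)\,ds,
\qquad
D_0=\frac{\gamma^2}{N}\cdot\frac{\tr G}{12}=\frac{\gamma^2}{N}\int_Qs^TGs\,ds.
\]
On $Q$ we have $0\le s^TGs\le\frac N4\tr G$.
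Hence $|D_H-D_0|\le3ND_0\int_Q|q-1|$, which proves the second half of \eqref{eq:explicit}.

\emph{Limits.}
For fixed $A,B$, we have $\varepsilon\to0$ as $\gamma\to0$, so $D_H/D_0\to1$ and $\Ent(Z)/N-R_0\to0$.
The assumption on the code says that $R=\Ent(Z)/N+o(1)$, so $R=R_0+o(1)$.
Substituting $\gamma^2=2\pi e\sigma_W^2\,2^{-2R_0}$ into $D_0$ gives \eqref{eq:tradeoff}.
\end{proof}

The dependence on the Hessians can be written as $D_0=\frac{\gamma^2}{12}|H|^{1/N}\Phi$, where
\[
\Phi=\frac{\tr(HK^{-1})/N}{|HK^{-1}|^{1/N}}
\]
is the Kronecker-Hessian mismatch factor of \citet{waterkron}.

\begin{remark}
The rate is the same if every entry of $Z$ is coded according to its own marginal distribution.
Indeed, (E2) in dimension one and the concavity of the logarithm give
\[
\Ent(z)\le\sum_k\Ent(z_k)=\sum_kh(\tilde w_k)-N\log\gamma
\le\frac N2\log\frac{2\pi e\,\E\lVert\tilde w\rVert^2}{N}-N\log\gamma\le NR_0+N\varepsilon.
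\]
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Barron(1986)]{barron}
A.~R. Barron.
Entropy and the central limit theorem.
\emph{Annals of Probability}, 14(1), 1986.

\bibitem[Birnick and Saab(2026)]{waterkron}
J.~Birnick and R.~Saab.
WaterKron and FlipFlop Hessian: Information-theoretically grounded quantization with Kronecker-factored Hessians.
arXiv:2609.14706, 2026.

\bibitem[Borodachov and Wang(2009)]{borodachov}
S.~Borodachov and Y.~Wang.
Lattice quantization error for redundant representations.
\emph{Applied and Computational Harmonic Analysis}, 27, 2009.

\bibitem[Chee et~al.(2023)]{quip}
J.~Chee, Y.~Cai, V.~Kuleshov, and C.~De~Sa.
QuIP: 2-bit quantization of large language models with guarantees.
In \emph{NeurIPS}, 2023.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem[Frantar et~al.(2023)]{frantar}
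E.~Frantar, S.~Ashkboos, T.~Hoefler, and D.~Alistarh.
OPTQ: Accurate quantization for generative pre-trained transformers.
In \emph{ICLR}, 2023.

\bibitem[Kim et~al.(2025)]{kim}
J.~Kim et~al.
BoA: Attention-aware post-training quantization without backpropagation.
In \emph{ICML}, 2025.

\bibitem[Kostina(2017)]{kostina}
V.~Kostina.
Data compression with low distortion and finite blocklength.
\emph{IEEE Transactions on Information Theory}, 63(7), 2017. arXiv:1510.02190.

\bibitem[Li(2026)]{li}
R.~Li.
How much does random rotation help GPTQ? Sharp worst-case rate gaps in the high-rate regime.
arXiv:2611.01669, 2026.

\bibitem[Lifar et~al.(2026)]{watersic}
E.~Lifar, S.~Savkin, O.~Ordentlich, and Y.~Polyanskiy.
WaterSIC: Information-theoretically (near) optimal linear layer quantization.
In \emph{ICML}, 2026. arXiv:2603.04956.

\bibitem[Linder and Zeger(1994)]{linderzeger}
T.~Linder and K.~Zeger.
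Asymptotic entropy-constrained performance of tessellating and universal randomized lattice quantization.
\emph{IEEE Transactions on Information Theory}, 40(2), 1994.

\bibitem[Marton(1986)]{marton}
K.~Marton.
A simple proof of the blowing-up lemma.
\emph{IEEE Transactions on Information Theory}, 32(3), 1986.

\bibitem[Massey(1988)]{massey}
J.~L. Massey.
On the entropy of integer-valued random variables.
In \emph{Beijing International Workshop on Information Theory}, 1988.

\bibitem[R\'enyi(1959)]{renyi}
A.~R\'enyi.
On the dimension and entropy of probability distributions.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 10, 1959.

\bibitem[Shannon(1959)]{shannon}
C.~E. Shannon.
Coding theorems for a discrete source with a fidelity criterion.
\emph{IRE National Convention Record}, Part~4, 1959.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
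\emph{Geometric and Functional Analysis}, 6, 1996.

\bibitem[Tseng et~al.(2025)]{tseng}
A.~Tseng, Z.~Sun, and C.~De~Sa.
Model-preserving adaptive rounding.
arXiv preprint, 2025.

\end{thebibliography}

\appendix

\section{Limitations}

The ends of the chain \eqref{eq:chain} meet because $w$ attains equality in (E2).
The proof thus relies on the Gaussian hypothesis of the theorem, whereas classical high-resolution theory also treats other sources.
We make no claim that the error terms are sharp.

\section{Technical Details: The Order of the Limits}

Beyond the iterated limit of Section~\ref{sec:rd}, the bounds \eqref{eq:explicit} cover every joint limit with $N^3\varepsilon\to0$.
The powers of $N$ disappear if Pinsker's inequality is applied one coordinate at a time, as in the transportation inequalities of \citet{marton} and \citet{talagrand}.

\begin{corollary}
\label{cor:joint}
In the setting of Theorem~\ref{thm:main}, let $\kappa$ be the largest eigenvalue of $HK^{-1}$ divided by the mean of its eigenvalues.
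Then
\[
\big|\sqrt{D_H/D_0}-1\big|\le\sqrt{6\kappa\varepsilon}.
\]
Hence, if $\sigma_W$ is fixed and the condition numbers of $H,A,B$ stay bounded, the asymptotic formulas of Theorem~\ref{thm:main} hold along every sequence with $\gamma\to0$ and $mn\to\infty$ on which the code has expected length $\Ent(Z)+o(mn)$.
\end{corollary}

\begin{proof}
Let $q_k$ be the conditional density of $u_k$ given $u_1,\dots,u_{k-1}$, and put $\delta_k:=\int_{-1/2}^{1/2}|q_k-1|$.
By (E3) in dimension one, the chain rule for $h$, and \eqref{eq:chain}, we have $\sum_k\E\delta_k^2\le-2h(u)\le2N\varepsilon$.

Define $r_k:=-\frac12+\int_{-1/2}^{u_k}q_k$.
Given $u_1,\dots,u_{k-1}$, which determine $r_1,\dots,r_{k-1}$, the variable $r_k$ is uniform on $[-\frac12,\frac12]$.
So $r$ is uniform on $Q$.
Since $q_k-1$ integrates to zero, $|r_k-u_k|=\big|\int_{-1/2}^{u_k}(q_k-1)\big|\le\delta_k/2$.
Thus $\E\lVert r-u\rVert^2\le N\varepsilon/2$, and the triangle inequality gives
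\[
\Big|\sqrt{\E[u^TGu]}-\sqrt{\E[r^TGr]}\Big|\le\sqrt{\lVert G\rVert N\varepsilon/2}.
\]
Now divide by $\sqrt{\E[r^TGr]}=\sqrt{\tr G/12}$.
By \eqref{eq:M}, the matrix $G$ is similar to $|K|^{1/N}HK^{-1}$, so $N\lVert G\rVert/\tr G=\kappa$ and the bound follows.

For the last claim, $\kappa$ is at most the product of the condition numbers of $H$ and $K$.
Moreover, $\lVert M\rVert^2=|K|^{1/N}\lVert K^{-1}\rVert$ is at most the condition number of $K$, which is the product of those of $A$ and $B$.
So $\kappa$ stays bounded and $\varepsilon\to0$.
\end{proof}

\end{document}
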